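# Stable Nearly Optimal Matrix Scalings by Smoothed Shortest Paths

Claude

*Autonomous unpublished manuscript*

**Summary.** For a nonnegative $n\times n$ matrix $A\ne0$, let $\alpha(A)$ be the least ratio of largest to smallest non-zero element among the symmetric scalings $XAX^{-1}$. We study how stably a good scaling can depend on $A$ when the zero pattern is fixed and changes are measured in Hilbert's projective metric. For the worst pattern, the best rule attaining $\alpha(A)$ has condition number of order $n^2$. For every pattern and $0<\varepsilon\le1$, however, we construct a rule which attains $\alpha(A)^{1+\varepsilon}$ and has condition number $O(\varepsilon^{-1}(\log n)^{3/2}\log(2+\varepsilon^{-1}\log n))$. For $\varepsilon\ge n^{-2}$ this is best possible in the worst case up to a power of $\log n$. The upper bound extends to asymmetric scalings, but not to arrays with three indices.

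*Subject Classifications:* AMS(MOS): 65F35, 41A65, 05C85.

## 1. Introduction

Two ways of bringing the non-zero elements of a matrix close together have long been in use. One minimizes the ratio of the extreme elements, as in Fulkerson and Wolfe [6]. For symmetric scalings the minimum $\alpha$ was characterized by Rothblum and Schneider [13], and v. Golitschek and Schneider [7] computed it by shortest paths. The other applies least squares to the logarithms of the elements, as in Curtis and Reid [2]. It gives a canonical answer which is linear in these logarithms.

Each approach has a defect. An optimal scaling may be forced to magnify a change of the data by a factor of order $n^2$. A linear rule, however it is designed, may produce the ratio $\alpha^{c\log n}$ in place of $\alpha$. We show that both defects can be avoided at once.

Let $\kappa(n,\varepsilon)$ be the best condition number, for the worst zero pattern of order $n$, of a rule which always attains $\alpha^{1+\varepsilon}$. Here scaled matrices are compared up to a common factor; the precise definition is in Sect. 2. Our main result is that, for large $n$ and $0<\varepsilon\le 1$,

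$$c\left(\log n+\min\{\varepsilon^{-1};n^2\}\right)\le\kappa(n,\varepsilon)\le C\min\{L(n,\varepsilon);n^2\},\tag{1.1}$$

where $c,C$ are positive absolute constants and

$$L(n,\varepsilon):=\varepsilon^{-1}(\log n)^{3/2}\log(2+\varepsilon^{-1}\log n).$$

Thus $\kappa(n,\varepsilon)$ equals $\min\{\varepsilon^{-1};n^2\}$ up to a factor $O((\log n)^{5/2})$. For fixed $\varepsilon$ its order lies between $\log n$ and $(\log n)^{3/2}\log\log n$. We do not close this gap.

The closest earlier results known to us are of two kinds. Lipschitz operators of almost best approximation exist for finite-dimensional subspaces, but their constants depend on the dimension, see Al'brecht [1]. In our setting, averaging over all nearly optimal scalings gives $O(n/\varepsilon)$. On the other hand, summing the logarithms along the random trees of Fakcharoenphol, Rao and Talwar [5] gives a linear rule with condition number $O(\log n)$, but with ratio $\alpha^{O(\log n)}$. For weighted least squares rules in the related routing problem see [14].

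In Sect. 3 we develop the main tool, a smoothing of distance functions on all scales. In Sect. 4 it yields stable solutions of difference constraints. The upper bounds in (1.1) are proved in Sect. 5 and the lower bounds in Sect. 6. Section 7 treats asymmetric scalings and arrays with three indices.

## 2. Notations

Throughout, $n\ge2$, $V=\{1,\dots,n\}$, and $\emptyset\neq E_0\subseteq V\times V$. Logarithms are natural. The letters $c,C$ without subscripts denote positive absolute constants which may change from line to line.

A nonnegative matrix $A$ with pattern $E_0=\{(i,j):A_{ij}>0\}$ is identified with the vector $a=(\log A_{ij})\in\mathbb R^{E_0}$. We put

$$\|a\|:=\max|a_{ij}|,\qquad \omega(a):=\max a_{ij}-\min a_{ij},\qquad(\partial x)_{ij}:=x_i-x_j .$$

The vectors $\partial x$, $x\in\mathbb R^n$, are called *gradients*. The symmetric scalings of $A$ are the vectors $a+\partial x$, and $\omega(a-a')$ is Hilbert's projective distance between $A$ and $A'$.

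Let $\mathbf 1$ be the vector of ones, and let $U$ be the space spanned by $\mathbf 1$ and the gradients. We put

$$f_a(s):=\min_x\|a+\partial x-s\mathbf 1\|,\qquad \mu(a):=\min_s f_a(s)=\tfrac12\log\alpha(A).$$

The function $f_a$ is convex, and the seminorm $\mu$ is the distance from $U$.

A *scaling rule* for $E_0$ is a map $\sigma:\mathbb R^{E_0}\to\mathbb R^{E_0}$ such that $\sigma(a)-a$ is always a gradient. It is *invariant* if $\sigma(a+\partial x)=\sigma(a)$ for all $a,x$. It is *$\varepsilon$-optimal* if

$$\omega(\sigma(a))\le(1+\varepsilon)\log\alpha(A)\quad\text{for all }a.$$

Its *condition number* is the least $\kappa\le\infty$ for which

$$\omega(\sigma(a)-\sigma(a'))\le\kappa\,\omega(a-a')\quad\text{for all }a,a'.$$

**Problem 1.** *For $\varepsilon\ge0$ determine $\kappa(n,\varepsilon)$, the maximum over $E_0$ of the infimum of the condition numbers of the $\varepsilon$-optimal rules for $E_0$.*

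In a weighted directed graph $(V,E,d)$ a path $\beta$ has length $|\beta|$ and weight $d(\beta)$. Paths may repeat vertices, and the empty path is admitted. We recall from [7, Theorem 1] that the inequalities $x_i+d_{ij}-x_j\ge0$, $(i,j)\in E$, are solvable if and only if no directed cycle has negative weight.

## 3. Smoothing of Distance Functions

Let $(M,\rho)$ be a metric space with $N\ge 2$ points. We adjoin a symbol $*$ and call a function $D:(M\cup\{*\})\times M\to\mathbb R$ *admissible* if

$$D(p,q)\le D(p,u)+D(u,q),\qquad D(u,q)+D(q,u)\le3\rho(u,q)\tag{3.1}$$

for all $p\in M\cup\{*\}$ and $u,q\in M$. Then $D(q,q)=0$. The admissible functions form a convex set.

One may think of $D(*,q)$ as the distance from a source to $q$. Its increment between neighbouring points can be very sensitive to the data, since the two shortest paths may be long and disjoint. The following algorithm computes a substitute with stable increments. Fix $0<\eta\le\frac12$ and an integer $K\ge0$, and put

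$$\theta_k:=2^k,\qquad R_k:=\theta_k/\eta .$$

### *Algorithm 1 (Smoothing)*

For each $q\in M$ perform the following steps, in which $p$ ranges over $M\cup\{*\}$.

*Step 0.* Put $\Phi_0(p):=D(p,q)$ and $\pi_k(u):=\rho(u,q)^2/R_k^2$.

*Step 1.* For $k=0,\dots,K$ compute

$$\Phi_{k+1}(p):=-\theta_k\log\sum_{u\in M}\exp\Big(-\frac{D(p,u)+\Phi_k(u)}{\theta_k}-\pi_k(u)\Big).\tag{3.2}$$

*Step 2.* Put $\xi(q):=\Phi_{K+1}(*)$.

To state its properties we put

$$b:=\big\lceil\log_2(1+\eta^{-1}\sqrt{2\log N})\big\rceil,\quad \Gamma:=67(K+1)+8b\log N,\quad\tau:=2\eta\sqrt{(K+1)\Gamma}.$$

**Theorem 1.** *Let $D$ be admissible, and let $q,q'\in M$ with $\rho(q,q')\le1$.*

(a) $0\le D(*,q)-\xi(q)\le2\theta_K\log N$.

(b) $\xi(q')-\xi(q)\le D(q,q')+\tau$.

(c) *Let $\tilde\xi$ be computed from another admissible function $\tilde D$, and suppose that*

$$|(\tilde D-D)(p,u)|\le2\delta\rho(p,u),\qquad|(\tilde D-D)(*,u)|\le\delta R_K,\qquad p,u\in M.$$

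*Then*

$$\big|(\tilde\xi(q')-\tilde\xi(q))-(\xi(q')-\xi(q))\big|\le(28+16\tau)\,\eta^{-1}\sqrt\Gamma\,\delta .$$

The proof needs two lemmas. For a real function $H$ of $(u_0,\dots,u_K)\in M^{K+1}$ define

$$H^0:=H,\qquad H^{k+1}:=-\theta_k\log\sum_{u_k\in M}\exp(-H^k/\theta_k),\qquad S(H):=H^{K+1}.$$

Thus $H^k$ depends only on $u_k,\dots,u_K$, and $S(H)$ is a number.

We associate with $H$ a probability distribution on $M^{K+1}$. The points $u_K,\dots,u_0$ are drawn in this order, and $u_k$ has conditional probability $\exp((H^{k+1}-H^k)/\theta_k)$. Let $\mathbb E_k$ denote expectation conditional on $u_k,\dots,u_K$, and put

$$\mathbb E:=\mathbb E_{K+1},\qquad\Delta_k:=\mathbb E_k-\mathbb E_{k+1},\qquad\|F\|_2:=(\mathbb EF^2)^{1/2}.$$

The $\Delta_k$ are orthogonal projections with mutually orthogonal ranges, and $\sum_{k=0}^K\|\Delta_kF\|_2^2$ is the variance of $F$.

**Lemma 1.** *If $H$ depends smoothly on real parameters $s,t$, then*

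$$\partial_tS(H)=\mathbb E\,\partial_tH,\tag{3.3}$$

$$\partial_s\partial_tS(H)=\mathbb E\,\partial_s\partial_tH-\sum_{k=0}^K\theta_k^{-1}\,\mathbb E\big[(\Delta_k\partial_sH)(\Delta_k\partial_tH)\big].\tag{3.4}$$

*Proof.* Differentiation gives $\partial_tH^{k+1}=\mathbb E_{k+1}\partial_tH^k$. Hence $\partial_tH^k=\mathbb E_k\partial_tH$, which includes (3.3). A second differentiation produces the conditional covariance of $\partial_sH^k$ and $\partial_tH^k$:

$$\partial_s\partial_tH^{k+1}=\mathbb E_{k+1}\partial_s\partial_tH^k-\theta_k^{-1}\mathbb E_{k+1}\big[(\Delta_k\partial_sH)(\Delta_k\partial_tH)\big].$$

Take expectations and sum over $k$. $\square$

With $u_{K+1}:=*$ we put

$$H_q:=D(u_0,q)+\sum_{k=0}^K\Big(D(u_{k+1},u_k)+\theta_k\frac{\rho(u_k,q)^2}{R_k^2}\Big).$$

For $H=H_q$, induction on $k$ gives

$$H^k=\Phi_k(u_k)+\sum_{i=k}^K\big(D(u_{i+1},u_i)+\theta_i\pi_i(u_i)\big).\tag{3.5}$$

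In particular $\xi(q)=S(H_q)$. The next lemma shows that, on average over the scales, $u_k$ is not much farther than $R_k$ from $q$.

**Lemma 2.** *Let $D$ be admissible, $\rho(q,q')\le1$, $0\le t\le1$, and $H=(1-t)H_q+tH_{q'}$. Put $r_k:=(\rho(u_k,q)+1)/R_k$ for $k\le K$, and $r_{K+1}:=1$. Then*

$$\sum_{k=0}^{K+1}\|r_k\|_2^2\le\Gamma .$$

*Proof.* Formula (3.5) remains valid if we use (3.2) with

$$\Phi_0(p):=(1-t)D(p,q)+tD(p,q'),\qquad\pi_k(u):=\frac{(1-t)\rho(u,q)^2+t\rho(u,q')^2}{R_k^2}.$$

Put $e(p,u):=D(p,u)+\Phi_0(u)-\Phi_0(p)$. By (3.1),

$$0\le D(p,u)+D(u,q)-D(p,q)\le D(q,u)+D(u,q)\le3\rho(u,q),$$

and likewise for $q'$. Therefore

$$0\le e(p,u)\le3(\rho(u,q)+1).\tag{3.6}$$

Let $\psi_k:=\Phi_k-\Phi_0$, and let $m_k$ and $m_k+o_k$ be its minimum and maximum on $M$. Then $o_0=0$. Given $u_{k+1}=p$, the probability that $u_k=u$ is proportional to the term with index $u$ in

$$Z_k(p):=\sum_{u\in M}\exp\Big(-\frac{e(p,u)+\psi_k(u)-m_k}{\theta_k}-\pi_k(u)\Big).$$

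Moreover, $\psi_{k+1}(p)=m_k-\theta_k\log Z_k(p)$.

Let $v_k\ge1$ be the number of points $u$ with $\rho(u,q)\le2^k$. These points satisfy $e(p,u)\le6\theta_k$ and $\pi_k(u)\le4\eta^2\le1$. On the other hand, if $\rho(u,q)>2^{k+b}$, then the distances from $u$ to $q$ and $q'$ both exceed $R_k\sqrt{2\log N}$, so that $\exp(-\pi_k(u)/2)\le1/N$. With (3.6) we obtain

$$v_k\exp(-7-o_k/\theta_k)\le Z_k(p)\le\sum_{u\in M}\exp(-\pi_k(u)/2)\le2v_{k+b}.\tag{3.7}$$

Put $g_k:=8+\log(v_{k+b}/v_k)$. The inequalities (3.7) have two consequences:

$$o_{k+1}\le o_k+\theta_kg_k,\qquad\mathbb E_{k+1}\exp(\pi_k(u_k)/2)\le\frac{2v_{k+b}}{Z_k(u_{k+1})}\le\exp(g_k+o_k/\theta_k).$$

Together with Jensen's inequality they give $\mathbb E\,\pi_k(u_k)\le2\sum_{i\le k}2^{i-k}g_i$. The logarithms in $\sum g_k$ telescope, and $1\le v_k\le N$. Hence

$$\sum_{k=0}^K\mathbb E\,\pi_k(u_k)\le4\sum_{k=0}^Kg_k\le32(K+1)+4b\log N.$$

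Finally, for $k\le K$ we have $r_k\le\sqrt{\pi_k(u_k)}+2/R_k$, and thus $r_k^2\le2\pi_k(u_k)+2$. The assertion follows. $\square$

*Proof of Theorem 1.* (a) By (3.1) the minimum of $H_q$ is $D(*,q)$, attained at $u_0=\dots=u_K=q$. The value of $H^{k+1}$ lies between $\min_{u_k}H^k-\theta_k\log N$ and $\min_{u_k}H^k$. Now use $\sum_{k\le K}\theta_k<2\theta_K$.

(b) Let $H$ be as in Lemma 2. Then $\partial_tH=F_1+F_2$, where

$$F_1=D(u_0,q')-D(u_0,q),\qquad F_2=\sum_{k=0}^K\theta_k\frac{\rho(u_k,q')^2-\rho(u_k,q)^2}{R_k^2}.$$

The values of $F_1$ lie in $[-D(q',q),D(q,q')]$, an interval of length at most 3. Also $|F_2|\le2\eta\sum_{k\le K}r_k$, so that $\|F_2\|_2\le\tau$ by Lemma 2. Integration of (3.3) over $0\le t\le1$ proves (b). The same estimates bound the variance of $\partial_tH$:

$$\Big(\sum_{k=0}^K\|\Delta_k\partial_tH\|_2^2\Big)^{1/2}\le\tfrac32+\tau.\tag{3.8}$$

(c) Put $W:=\tilde D-D$, and form $H=(1-t)H_q+tH_{q'}$ from the admissible function $D+sW$, where $0\le s,t\le1$. Lemma 2 and (3.8) hold for each $(s,t)$. The quantity to be estimated is the modulus of the integral of (3.4) over the unit square.

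For the first term of (3.4) we have

$$\mathbb E|\partial_s\partial_tH|=\mathbb E|W(u_0,q')-W(u_0,q)|\le4\delta R_0\,\mathbb Er_0\le4\delta\eta^{-1}\sqrt\Gamma.\tag{3.9}$$

Next,

$$\partial_sH=(1-t)W(u_0,q)+tW(u_0,q')+\sum_{i=0}^KW(u_{i+1},u_i).$$

The summands with $i>k$ depend only on $u_{k+1},\dots,u_K$, so $\Delta_k$ annihilates them. For every $i$, including $i=K$,

$$|W(u_{i+1},u_i)|\le2\delta(R_{i+1}r_{i+1}+R_ir_i).$$

The remaining part of $\partial_sH$ is therefore at most $4\delta\sum_{i\le k+1}R_ir_i$ in modulus, and

$$\theta_k^{-1}\|\Delta_k\partial_sH\|_2\le4\delta\eta^{-1}\sum_{i=0}^{k+1}2^{i-k}\|r_i\|_2 .$$

The sum is a convolution with the sequence $2,1,\frac12,\dots$, whose total is 4. By Young's inequality and Lemma 2,

$$\Big(\sum_{k=0}^K\theta_k^{-2}\|\Delta_k\partial_sH\|_2^2\Big)^{1/2}\le16\delta\eta^{-1}\sqrt\Gamma.\tag{3.10}$$

We apply the Cauchy–Schwarz inequality to the sum in (3.4) and insert (3.8)–(3.10). This gives $|\partial_s\partial_tS(H)|\le(28+16\tau)\eta^{-1}\sqrt\Gamma\,\delta$. $\square$

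*Remark 1.* Several ingredients come from elsewhere. Minimization with a quadratic penalty is a classical regularization, see Lasry and Lions [10]. Nested sums like $S(H)$, and identities like (3.4), are familiar from the theory of spin glasses, see Guerra [8]. The telescoping of volume ratios is taken from [5]. Kumabe and Yoshida [9] use recursively chosen random intermediate vertices to stabilize a single nearly shortest path. Here we must instead control all increments of a potential simultaneously.

## 4. Stable Solutions of Difference Constraints

Let $E\subseteq V\times V$ be symmetric and free of loops. Let $\mathcal D$ be the set of weight functions $d:E\to\mathbb R$ which have no directed cycle of negative weight and satisfy

$$d_{ij}+d_{ji}\le1,\qquad(i,j)\in E.\tag{4.1}$$

**Theorem 2.** *For $0<\varepsilon\le1$ there is a map $d\mapsto x$ from $\mathcal D$ to $\mathbb R^n$ with the following properties for all $(i,j)\in E$.*

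(a) $x_i+d_{ij}-x_j\ge-\varepsilon$.

(b) *If $\tilde d\mapsto\tilde x$, then $|(\tilde x_i-\tilde x_j)-(x_i-x_j)|\le CL(n,\varepsilon)\|\tilde d-d\|$.*

(c) *The numbers $x_i+d_{ij}-x_j$ do not change if a gradient is added to $d$.*

Components can be treated separately. We therefore assume that $(V,E)$ is connected and has at most $n$ vertices, and we fix a root. Put

$$\lambda:=\log(2+\varepsilon^{-1}\log n),\qquad\eta:=\frac{\gamma\,\varepsilon}{\sqrt\lambda\,\log n},$$

where the absolute constant $0<\gamma\le\frac14$ will be chosen below. Then $\eta\le\frac12$.

A shortest path between nearby vertices may have many arcs. Ordinary distances therefore need not satisfy the hypothesis of Theorem 1(c). We overcome this by recording the number of arcs as a second coordinate.

### *Algorithm 2 (Stable Potentials)*

*Step 0.* Let $y_j$ be the least weight of a path from the root to $j$. If $\eta n\le1$, put $x:=y$ and stop.

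*Step 1.* Put $M:=V\times\{0,\dots,n\}$. For $p=(i,h)$ and $q=(j,h')$ let $g$ be the least length of a path from $i$ to $j$, and put

$$\rho(p,q):=\max\{g;|h'-h|\},\qquad D(*,q):=y_j,$$

$$D(p,q):=\min\big\{d(\beta)+\big||\beta|-(h'-h)\big|:\ \beta\text{ is a path from }i\text{ to }j\big\}.\tag{4.2}$$

*Step 2.* Apply Algorithm 1 with $K:=\lceil\log_2(\eta n)\rceil$, and put

$$x_j:=\frac1n\sum_{h=0}^{n-1}\xi(j,h).$$

*Proof of Theorem 2.* Let $\delta:=\|\tilde d-d\|$. We have $y_i+d_{ij}-y_j\ge0$ and $|\tilde y_j-y_j|\le n\delta$. If the algorithm stops in Step 0, all assertions follow, because then $2n\le2/\eta\le CL(n,\varepsilon)$. Suppose now that $\eta n>1$. Then $n\le R_K<2n$.

1\. *The hypotheses of Theorem 1.* The minimum in (4.2) exists since $d(\beta)$ is bounded below. Concatenation of paths gives the first inequality in (3.1).

Let $\beta_0$ be a path of length $g$ from $i$ to $j$, let $\bar\beta_0$ be its reverse, and put $l:=h'-h$. By (4.1), $d(\beta_0)+d(\bar\beta_0)\le g$. Hence

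$$D(p,q)+D(q,p)\le g+|g-l|+|g+l|\le3\rho(p,q),$$

and $D$ is admissible.

Let $\beta$ attain the minimum in (4.2). Closed paths have nonnegative weight, so $d(\beta)\ge-d(\bar\beta_0)\ge d(\beta_0)-g$. Comparison with $\beta_0$ gives $\big||\beta|-l\big|\le g+|g-l|$, and therefore

$$|\beta|\le l+g+|g-l|\le2\rho(p,q).$$

The same bound holds for $\tilde d$. Thus $|(\tilde D-D)(p,q)|\le2\delta\rho(p,q)$, while $|(\tilde D-D)(*,q)|\le n\delta\le R_K\delta$.

2\. *The constants.* We have $N\le n^3$, $K+1\le C\log n$ and $b\le C\lambda\log(1/\gamma)$. Hence, with constants independent of $\gamma$,

$$\Gamma\le C\lambda\log(1/\gamma)\log n,\qquad\tau+4\eta\log N\le C\gamma\sqrt{\log(1/\gamma)}\,\varepsilon.$$

We fix $\gamma$ so small that $\tau+4\eta\log N\le\varepsilon$. Then $\eta^{-1}\sqrt\Gamma\le CL(n,\varepsilon)$.

3\. *Assertion* (a). For $(i,j)\in E$ we have $\rho((i,h),(j,h+1))=1$ and $D((i,h),(j,h+1))\le d_{ij}$. By Theorem 1(b), $\xi(j,h+1)-\xi(i,h)\le d_{ij}+\tau$. Averaging over $h=0,\dots,n-1$ gives

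$$x_j-x_i\le d_{ij}+\tau+\frac{\xi(j,0)-\xi(j,n)}n .$$

Since $D(*,(j,h))$ does not depend on $h$, Theorem 1(a) bounds the last term by $2\theta_Kn^{-1}\log N\le4\eta\log N$. This proves (a).

4\. *Assertions* (b) *and* (c). For (b), apply Theorem 1(c) to the points $(i,h),(j,h)$ and average over $h$. For (c), add $\partial z$ to $d$. The changes of the terms of $H_{(j,h)}$ telescope to the constant $z_{\rm root}-z_j$. Hence $x_j$ changes by this constant. $\square$

Theorem 2 also gives a stable solution of the problem of scaling between prescribed bounds [7, Problem 1].

**Corollary 1.** *Fix $0<\varepsilon\le1$ and integers $1\le w_{ij}\le\Lambda$, $(i,j)\in E_0$. To every solvable system*

$$c_{ij}\le x_i+a_{ij}-x_j\le b_{ij},\qquad(i,j)\in E_0,$$

*with $b_{ij}-c_{ij}\le w_{ij}$ one can assign a vector $x$ which violates each inequality by at most $\varepsilon w_{ij}$, in such a way that the following holds. If the data of two such systems differ by at most $\delta w_{ij}$ on each arc $(i,j)$, then the assigned values of $x_i-x_j$, $(i,j)\in E_0$, differ by at most $CL(n^2\Lambda,\varepsilon)\,\delta w_{ij}$.*

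*Proof.* Loops may be ignored. Replace every other arc by a path of $w_{ij}$ arcs, each carrying the data divided by $w_{ij}$. The new system is solvable and has at most $n^2\Lambda$ vertices. Write each of its inequalities in the form $x_k+d_{kl}-x_l\ge0$, keeping the smaller weight if a pair $(k,l)$ occurs twice. Then $d\in\mathcal D$, and the weights of the two systems differ by at most $2\delta$. Apply Theorem 2 and sum along the paths. $\square$

*Remark 2.* Only paths of length at most $2n$ are needed in (4.2). Algorithm 2 therefore takes $O(n^6\log n)$ operations, counting exponentials and logarithms as single operations. We make no claim of practical efficiency.

## 5. Symmetric Scaling of Matrices

Let $E$ consist of the arcs of $E_0$ and their reverses, with loops omitted. As in [7], $\min^*$ denotes a minimum from which terms referring to arcs outside $E_0$ are dropped.

It remains to choose the centre $s$ of the interval which is to contain the scaled logarithms. Since the optimal centre is itself sensitive to the data, we average over all nearly optimal centres.

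**Lemma 3.** *For $0<\varepsilon\le1$ there is a map $T:\mathbb R^{E_0}\to\mathbb R^{E_0}$, constant on the cosets of $U$, such that $T(a)-a\in U$ and*

$$\|T(a)\|\le(1+\varepsilon)\mu(a),\qquad\|T(a)-T(a')\|\le CL(n,\varepsilon)\,\mu(a-a').$$

*Proof.* It suffices to obtain the factor $(1+\varepsilon)(1+2\varepsilon)\le1+5\varepsilon$ and then to replace $\varepsilon$ by $\varepsilon/5$. Write $L=L(n,\varepsilon)$.

1\. Suppose that $f_a(0)\le\frac12$. The inequalities $|a_{ij}+x_i-x_j|\le\frac12$, $(i,j)\in E_0$, are then solvable. Apart from the loops, they are the difference constraints with weights

$$d_{ij}:=\tfrac12+{\min}^*\{a_{ij};-a_{ji}\},\qquad(i,j)\in E.$$

Thus $d\in\mathcal D$. With $x$ from Theorem 2 put $T_0(a):=a+\partial x$. Then $\|T_0(a)\|\le\frac12+\varepsilon$. The map $T_0$ is unaffected by adding gradients, and its Lipschitz constant is at most $CL$.

2\. Suppose that $\mu(a)=\mu_0:=1/(2+2\varepsilon)$. If $\mathbf 1$ is a gradient, put $T_1(a):=T_0(a)$. Otherwise $I:=\{s:f_a(s)\le\frac12\}$ is a compact interval of positive length, and we put

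$$T_1(a):=\frac1{|I|}\int_IT_0(a-s\mathbf 1)\,ds .$$

In both cases $T_1$ is constant on cosets of $U$, $T_1(a)-a\in U$, and $\|T_1(a)\|\le(1+\varepsilon)(1+2\varepsilon)\mu_0$.

Let also $\mu(a')=\mu_0$, and put $\delta:=\|a-a'\|$. In the second case let $I'$ be the interval belonging to $a'$, where we may assume $|I|\le|I'|$. Both intervals lie in $\{s:f_a(s)\le\frac12+\delta\}$. Since $f_a$ is convex with minimum $\frac12-\varepsilon\mu_0$, this set has length at most $(1+\delta/(\varepsilon\mu_0))|I|$.

The uniform distributions on $I$ and $I'$ thus have a common part of mass $|I\cap I'|/|I'|\ge1-4\delta/\varepsilon$. On the common part we use the Lipschitz bound for $T_0$, and on the rest the bound $\|T_0\|\le\frac32$. Hence, in either case,

$$\|T_1(a)-T_1(a')\|\le CL\delta+12\delta/\varepsilon\le CL\delta.$$

As $T_1$ is constant on cosets of $U$, we may replace $\delta$ by $\mu(a-a')$.

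3\. Put $T(a):=0$ for $a\in U$, and otherwise

$$T(a):=\frac{\mu(a)}{\mu_0}\,T_1\Big(\frac{\mu_0\,a}{\mu(a)}\Big).$$

Only the Lipschitz bound remains to be checked. It is immediate if $a$ or $a'$ lies in $U$. If $0<\mu(a)\le\mu(a')$, then

$$\|T(a)-T(a')\|\le CL\,\mu\Big(a-\frac{\mu(a)}{\mu(a')}a'\Big)+6(\mu(a')-\mu(a))\le(2CL+6)\,\mu(a-a').\quad\square$$

We can now prove the main theorem.

**Theorem 3.** *For every pattern $E_0$ and $0<\varepsilon\le1$ there is an invariant $\varepsilon$-optimal scaling rule with condition number at most $CL(n,\varepsilon)$.*

*Proof.* Put $\sigma(a):=T(a)+s\mathbf 1$, with $s$ chosen so that $\sigma(a)-a$ is a gradient. This determines $s$ unless $\mathbf 1$ is a gradient, in which case we take $s=0$. The rule is invariant. The other assertions follow from Lemma 3, since $\omega(z+s\mathbf 1)\le2\|z\|$ and $2\mu(z)\le\omega(z)$ for every $z$. $\square$

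**Theorem 4.** *For every pattern $E_0$ there is an invariant $0$-optimal scaling rule with condition number at most $4n^2$.*

*Proof.* By [7, Lemma 3], $-f_a(s)$ is the minimum cycle mean for the weights $\min^*\{a_{ij}-s;s-a_{ji}\}$ on the arcs of $E_0$ and their reverses. Hence $f_a$ is a maximum of finitely many affine functions whose slopes are zero or of modulus at least $1/n$.

If $\mathbf 1$ is a gradient, put $s(a):=0$. Otherwise let $s(a)$ be the midpoint of the compact interval $J$ of minimizers of $f_a$. In that case

$$f_a(s)\ge\mu(a)+\operatorname{dist}(s,J)/n .$$

Let $\delta:=\|a-a'\|$. Every minimizer $s'$ of $f_{a'}$ satisfies $f_a(s')\le\mu(a)+2\delta$, and so lies within $2n\delta$ of $J$. By symmetry, $|s(a)-s(a')|\le2n\delta$.

The weights $d_{ij}:=\mu(a)+\min^*\{a_{ij}-s(a);s(a)-a_{ji}\}$ admit no negative cycle. Let $x_j$ be the least weight of a path to $j$ from a fixed root in its component. Then $\sigma(a):=a+\partial x$ is invariant and $0$-optimal.

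When $a$ is replaced by $a'$, the weights change by at most $(2n+2)\delta$. Hence

$$\|\sigma(a)-\sigma(a')\|\le\delta+2(n-1)(2n+2)\delta\le4n^2\delta.$$

Adding a multiple of $\mathbf 1$ to $a'$ changes $\sigma(a')$ only by a multiple of $\mathbf 1$. We may therefore assume $2\delta=\omega(a-a')$, and the theorem follows. $\square$

*Remark 3.* Suppose that $E_0$ contains a directed cycle, for instance a loop. On this cycle $\sigma(a)-\sigma(a')$ has the same mean as $a-a'$. A rule with condition number $\kappa$ then satisfies $\|\sigma(a)-\sigma(a')\|\le(2\kappa+1)\|a-a'\|$. For such patterns the scaled elements themselves are stable, as well as their ratios.

## 6. Lower Bounds

The rules in this section need not be invariant. We begin with an example in which a perturbation is magnified twice: two long cycles move the centre $s$, and two long paths transmit $k$ times this movement to a single element.

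*Example.* Let $k\ge2$ and $l:=2k+1$. The pattern has $6k+2$ vertices and three components. Two are cycles, each with $k+1$ forward and $k$ backward arcs. The third consists of an arc $(p,q)$ and two internally disjoint directed paths of length $k$ from $p$ to $q$. Define $a^\delta$ as follows.

- On the first cycle, forward arcs carry $1+\delta$ and backward arcs $-(1+\delta)$.
- On the second cycle, forward arcs carry $-(1-\delta)$ and backward arcs $1-\delta$.
- The arcs of one path carry $1$, those of the other $-1$, and $(p,q)$ carries $0$.

Let $0\le\delta\le1/(kl)$ and $s_0:=l\delta$. The signed sums of $a^\delta-s_0\mathbf 1$ around the two cycles are $l$ and $-l$, so these elements can be scaled to $\pm1$. On the third component let $x$ decrease by $s_0$ along each arc of the paths. Then $a^\delta+\partial x-s_0\mathbf 1$ equals $\pm1$ on the paths and $(k-1)s_0\in[0,1]$ on $(p,q)$. Hence $\mu(a^\delta)\le1$.

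Now let $a^\delta+\partial x$ be the output of an $\varepsilon$-optimal rule. Its elements lie in some interval $[s-1-\varepsilon,\,s+1+\varepsilon]$. Summation around the two cycles gives

$$|s-l\delta|\le l\varepsilon .$$

With $z(\delta):=x_p-x_q$, summation along the two paths gives $|z(\delta)-ks|\le k\varepsilon$. Therefore

$$|z(\delta)-kl\delta|\le2k(k+1)\varepsilon.$$

Suppose that $8k(k+1)\varepsilon\le1$, and compare $\delta=0$ with $\delta=1/(kl)$. The scaled element at $(p,q)$ changes by $z(\delta)-z(0)\ge\frac12$. The mean of the scaled elements on a path changes by $1/k$ times this amount. Thus $\omega(\sigma(a^\delta)-\sigma(a^0))\ge\frac14$, whereas $\omega(a^\delta-a^0)=2/(kl)$. The condition number is at least $kl/8\ge k^2/4$.

A second obstruction is present however large $\varepsilon$ is. For later use we state it for arrays with $r=2$ or $r=3$ indices. If $F\subseteq V_1\times\dots\times V_r$, let $U_F\subseteq\mathbb R^F$ be the space of sums of functions of one index.

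**Lemma 4.** *Let $r\in\{2,3\}$ and let $n$ be sufficiently large. There is a set $F$ with $\sum|V_i|\le n$ which has the following property. Let $T:\mathbb R^F\to\mathbb R^F$ be bounded on each coset of $U_F$ and satisfy $T(a)-a\in U_F$. Then its Lipschitz constant for $\|\cdot\|$ is at least $c\log n$ if $r=2$, and at least $n^c$ if $r=3$.*

*Proof.* We regard $F$ as a hypergraph on disjoint sets $V_i$ of size $\lfloor n/r\rfloor$. Include all $r$-tuples independently with equal probability, so that $4n$ edges are expected. The expected number of cycles of length $h\ge2$ is at most $C^h$. After deleting one edge from each short cycle, some outcome has at least $2n$ edges and no cycle of length at most $c\log n$. Fix such an $F$.

Let $T$ have Lipschitz constant $\kappa<\infty$. Apply an invariant mean of the abelian group $U_F$ to the bounded function $u\mapsto T(a+u)$. The resulting map $\bar T$ is $\kappa$-Lipschitz, is constant on cosets of $U_F$, and satisfies $\bar T(a)-a\in U_F$.

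By Rademacher's theorem $\bar T$ has a derivative $P$ at some point. The absolute row sums of $P$ are at most $\kappa$, and $I-P$ is a projection onto $U_F$. Hence $\operatorname{trace}P\ge|F|-n\ge|F|/2$, and some row $z$, with index $e$, has $z_e\ge\frac12$. Since $P$ vanishes on $U_F$, the values of $z$ on the edges through any vertex sum to zero.

Let $m_h$ be the sum of $|z_f|$ over the edges $f$ at distance $h$ from $e$, intersecting edges having distance 1. Up to a depth $h_0\ge c\log n$, the neighbourhood of $e$ is a tree. Each edge $f$ at depth $h<h_0$ has at least $r-1$ vertices leading away from $e$. At each of them, the moduli of $z$ on the remaining edges sum to at least $|z_f|$. These sets of edges are disjoint and lie at depth $h+1$. Therefore $m_{h+1}\ge(r-1)m_h$, and

$$\kappa\ge\frac12\sum_{h=0}^{h_0}(r-1)^h.\quad\square$$

**Theorem 5.** *For all sufficiently large $n$ and all $\varepsilon\ge0$,*

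$$\kappa(n,\varepsilon)\ge c\left(\log n+\min\{\varepsilon^{-1};n^2\}\right),$$

*where $0^{-1}=\infty$. Moreover, there is a pattern for which a linear rule can be $\varepsilon$-optimal only if $1+\varepsilon\ge c\log n$.*

*Proof.* Take $E_0=F$ from Lemma 4 with $r=2$, all arcs leading from $V_1$ to $V_2$. Then $U=U_F$. Let $\sigma$ be $\varepsilon$-optimal with condition number $\kappa$, and obtain $T(a)$ from $\sigma(a)$ by subtracting the mean of its elements. Then

$$\|T(a)\|\le2(1+\varepsilon)\mu(a),\qquad\|T(a)-T(a')\|\le2\kappa\|a-a'\|.$$

Lemma 4 gives $\kappa\ge c\log n$. If $\sigma$ is linear, the first inequality shows that $T$ has Lipschitz constant at most $2(1+\varepsilon)$. This proves the last assertion.

For $\varepsilon>1/48$ nothing more is needed. Otherwise use the Example with the largest $k$ for which $6k+2\le n$ and $8k(k+1)\varepsilon\le1$. It gives $\kappa(n,\varepsilon)\ge c\min\{\varepsilon^{-1};n^2\}$. $\square$

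Theorems 3–5 prove (1.1). They also show that $\kappa(n,0)$ has the exact order $n^2$.

*Remark 4.* The linearization in Lemma 4 goes back to Lindenstrauss [11]. Logarithmic lower bounds for linear projections onto cycle spaces are known, see e.g. Dilworth, Kutzarova and Ostrovskii [4].

## 7. Asymmetric Scaling

After taking logarithms, the choice of an asymmetric scaling $XAY$ becomes the uniform approximation of $a_{ij}$, $(i,j)\in F$, by sums $x_i+y_j$. This is the discrete form of the problem of Diliberto and Straus [3], see [7, Sect. 7]. For the role of Lipschitz approximation maps in that theory see Respess and Cheney [12]. Our last theorem shows that two and three variables behave quite differently.

**Theorem 6.** (a) *Let $\emptyset\ne F\subseteq V_1\times V_2$, $|V_1|+|V_2|\le n$, and $0<\varepsilon\le1$. There is a map $Q:\mathbb R^F\to U_F$ such that, for all $a,a'$,*

$$\|a-Q(a)\|\le(1+\varepsilon)\operatorname{dist}(a,U_F),\tag{7.1}$$

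$$\|Q(a)-Q(a')\|\le CL(n,\varepsilon)\|a-a'\|.$$

(b) *For all sufficiently large $n$ there is a set $F\subseteq V_1\times V_2\times V_3$, $\sum|V_i|\le n$, for which every map $Q:\mathbb R^F\to U_F$ satisfying (7.1) with some finite $\varepsilon$ has Lipschitz constant at least $n^c$.*

*Proof.* (a) Regard $F$ as a pattern on the disjoint union of $V_1$ and $V_2$. Then $U=U_F$, and we put $Q(a):=a-T(a)$ with $T$ from Lemma 3.

(b) By (7.1), the map $T(a):=a-Q(a)$ is bounded on each coset of $U_F$. Apply Lemma 4 with $r=3$, and decrease $c$ if necessary. $\square$
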